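# The Exact Value of Non-Linearity in Noisy Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest mean-square error that a recurrent network with internal noise can reach, over all sizes, all non-linear dynamics and all readouts. For a smooth fading-memory task, noise variance $\eta^2$ and a budget $P$ on the response energy, this error is asymptotic to $\frac{\eta^2}{P}(\mathbb E\operatorname{tr}\Gamma^{1/2})^2$ as $\eta^2/P\to0$. Here $\Gamma$ is an explicit random Gram matrix attached to the task. For linear reservoirs with arbitrary readouts, the constant is $(\operatorname{tr}(\mathbb E\Gamma)^{1/2})^2$. The benefit of non-linearity is therefore a Jensen gap. For linear tasks on Gaussian inputs, we find the optimum at every noise level, under an energy or a gain constraint, and prove that no non-linear network improves on linear ones.

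## 1. Introduction

An echo-state network (ESN) stores the past of a time series in a recurrent reservoir, from which a readout extracts the desired output (Jaeger, 2001). Internal noise limits the precision of this operation. Couillet et al. (2016a;b) computed the resulting mean-square error (MSE) for any given large *linear* reservoir. They noted that the advantages of non-linear reservoirs were known mainly through experiments. Their formulas also raise a design question: how small can the error be made, and by which network?

Exact results on this question concern linear systems. Mullis & Roberts (1976) found the least noisy linear realization of a linear filter. Ganguli et al. (2008) bounded the Fisher memory curve of a linear network by that of a delay line, and (Guan et al., 2025; Lee, 2026) give further results on noisy linear memory.

For non-linear networks, there are capacity bounds for linear readouts (Dambre et al., 2012; Gonon et al., 2020), analyses of particular architectures (Toyoizumi, 2012), and evidence that non-linearity degrades memory (Inubushi & Yoshimura, 2017). Recent works derive the covariance of large random networks by mean-field arguments (Clark, 2026) or optimize the input weights of a given reservoir (Cui et al., 2026). We know of no earlier determination of the optimal error over all non-linear networks.

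This article solves that problem in two settings.

- For smooth *non-linear* tasks, including the forecasting of non-linear autoregressions, Theorem 3 gives the exact leading term of the optimal error in weak noise. It does so both for general and for linear reservoirs. When the input has full support, the two constants agree if and only if the task is affine. Their ratio is unbounded.
- For *linear* tasks on Gaussian inputs, Theorem 4 gives the optimal error at every noise level. Linear ESN's with linear readouts come arbitrarily close to it.

Section 2 presents the two tools behind these results, one for lower bounds and one for constructions. Section 3 derives the optimal performance and Section 4 applies it to specific tasks. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. The Linear Equivalent Framework

We consider an $n$-node network with scalar input $u_t$, noise level $\eta>0$ and state equation

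$$x_t=F(x_{t-1},u_t)+\eta\varepsilon_t,\qquad t\in\mathbb Z. \tag{1}$$

The map $F$ is Lipschitz, with an arbitrary constant. Examples are the linear ESN $F=Wx+mu$ and the two usual non-linear models $F=\phi(Wx+mu)$ and $F=W\phi(x)+mu$. The input is generated from innovations $\xi_t$.

**Assumption 1** *The process $(\xi_t,u_t,\varepsilon_t,x_t)$ is stationary, $\mathbb Eu_0^2<\infty$, and:*

1. *$(\xi_t)$ and $(\varepsilon_t)$ are independent i.i.d. sequences, with $\varepsilon_t\sim\mathcal N(0,I_n)$;*
2. *$\xi_t$ has mean zero, variance one and an absolutely continuous density $\pi$, whose score $\psi=-\pi'/\pi$ satisfies $\mathcal I\equiv\mathbb E\psi(\xi_0)^2<\infty$;*
3. *$u_t-\xi_t$ is a fixed function of $(\xi_s,u_s)_{s<t}$;*
4. *$(\xi_s,\varepsilon_s)_{s\ge t}$ is independent of $(\xi_s,u_s,\varepsilon_s,x_s)_{s<t}$.*

The law of $(\xi,u)$ is fixed throughout. A *network* is a map $F$ together with such a stationary regime, which need not be unique or contracting. Recall that $\mathcal I\ge1$, with equality for Gaussian innovations.

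Let $\mathcal U$ be the $\sigma$-field of the *whole* sequence $(\xi,u)$, and let $\mathcal G_t$ be generated by $\mathcal U$ and $(\varepsilon_s,x_s)_{s<t}$. Then $(\varepsilon_s)_{s\ge t}$ is independent of $\mathcal G_t$. The pair $(x_{t-1},u_t)$ has a density, so $F$ is almost surely differentiable there by Rademacher's theorem. We write

$$D_t=\partial_xF(x_{t-1},u_t),\qquad b_t=\partial_uF(x_{t-1},u_t),\qquad \frac{\partial x_0}{\partial u_{-k}}=D_0\cdots D_{-k+1}b_{-k}.$$

Derivatives in one input are always taken with the other inputs held fixed.

Some resource must be limited, since amplifying the state would otherwise make the noise negligible. We use the *response energy* and the *gain*,

$$\mathcal P(F)\equiv\sum_{k\ge0}\mathbb E\left\|\frac{\partial x_0}{\partial u_{-k}}\right\|^2,\qquad \sigma(F)^2\equiv\operatorname{ess\,sup}\left\|\mathbb E[D_1^{\mathsf T}D_1\mid\mathcal G_0]\right\|.$$

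For a linear ESN, $\sigma(F)=\|W\|$, and $\mathcal P(F)=\sum_k\|W^km\|^2$ is the signal power under white input. This energy is the aggregate form of the dynamic-range normalization of (Mullis & Roberts, 1976). A static version of it appears in (Mo, 2026). For $F=W\phi(x)+mu$,

$$\sigma(F)^2\le\|W\|^2\sup_{a\in\mathbb R}\mathbb E\,\phi'(a+\eta Z)^2,\qquad Z\sim\mathcal N(0,1). \tag{2}$$

The first tool attaches to any network a time-invariant linear network on a Hilbert space. Let $\Theta$ be the time shift on random variables, so that $\Theta x_t=x_{t+1}$.

**Theorem 1 (Linear equivalent)** *Let Assumption 1 hold. On $\mathcal H=L^2(\mathcal G_0;\mathbb R^n)$, define $\mathcal Wz=D_0\,\Theta^{-1}z$ and $\mathsf m=b_0$. Then*

$$\|\mathcal W\|\le\sigma(F),\qquad \mathcal W^k\mathsf m=\frac{\partial x_0}{\partial u_{-k}}.$$

*For every $g\in C_c^\infty(\mathbb R^n)$, the vector $\omega=\mathbb E[\nabla g(x_0)\mid\mathcal G_0]$ satisfies*

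$$\langle\omega,\mathcal W^kz\rangle=\mathbb E\left[\nabla g(x_k)^{\mathsf T}D_k\cdots D_1z\right],\qquad z\in\mathcal H,\ k\ge0, \tag{3}$$

$$\eta^2N(\omega)\le\mathbb E\operatorname{Var}(g(x_0)\mid\mathcal U),\qquad\text{where } N(\omega)\equiv\sum_{k\ge0}\|\mathcal W^{*k}\omega\|^2. \tag{4}$$

For a linear ESN, $\eta^2N(\omega)$ is the output noise $\eta^2\omega^{\mathsf T}S_0\omega$, with $S_0=\sum_kW^k(W^k)^{\mathsf T}$ as in (Couillet et al., 2016a). The linear network $(\mathcal W,\mathsf m,\omega)$ thus has the same energy and mean response as the original one, and no more gain or output noise. No limit in $n$ or $\eta$ is taken. Inequality (4) uses the martingale idea behind the Clark–Ocone formula (Nualart, 2006).

The space $\mathcal H$ contains functions of past *and future* inputs. This is what will give (3) access to non-linear tasks.

The second tool shows that a network can distribute its energy over past inputs in any prescribed, input-dependent manner. Write $w_t=(u_t,\dots,u_{t-L+1})^{\mathsf T}$, so that $w_t=Kw_{t-1}+u_te_0$, where $K=K_L$ is the nilpotent shift $Ke_i=e_{i+1}$ of $\mathbb R^L$.

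**Theorem 2 (Prescribed sensitivity)** *Let $G_*$ be a bounded continuous map from $\mathbb R^L$ to the positive semidefinite $L\times L$ matrices, and let $\delta,\delta'>0$. There exist a map $F$ with $3L$ nodes, a decoder $\Pi:\mathbb R^{3L}\to\mathbb R^L$ and bounded matrix fields $G\succeq\delta^2I_L$ and $B$, with*

$$BB^{\mathsf T}=G^{-1},\qquad \mathbb E\|G(w_0)-\delta^2I_L-G_*(w_0)\|\le\delta',$$

*such that Assumption 1 holds for all small $\eta$. As $\eta\to0$, we have $\mathcal P(F)\to\mathbb E\operatorname{tr}G(w_0)$ and*

$$\Pi(x_0)=w_0+\eta\sum_{k=0}^{L-1}K^kB(w_{-k})\varepsilon_{-k}+O(\eta^2)\quad\text{in }L^4. \tag{5}$$

*If $G_*$ is constant, a linear $F$ with $L$ nodes has these properties.*

The construction borrows the spirals of (Nash, 1954).

## 3. Optimal Performance

A task is a stationary $\mathcal U$-measurable target $r_t$. Its optimal error under an energy budget $P>0$ is

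$$E_\eta(P)\equiv\inf\mathbb E\,(g(x_0)-r_0)^2.$$

The infimum runs over all $n$, all networks with $\mathcal P(F)\le P$ and all measurable readouts $g$. It bounds from below the expected test error of any such network trained on independent data, whatever the training method. We write $E^{\rm lin}_\eta(P)$ for the infimum over $F=Wx+mu$, the readout remaining arbitrary. By rescaling the state, both quantities depend on $\eta^2/P$ only.

### 3.1. Non-Linear Tasks

**Assumption 2** *The input satisfies $u_t=h(u_{t-1},\dots,u_{t-d})+\xi_t$ with $h$ Lipschitz. The target is*

$$r_t=\sum_{j\ge1}f_j(u_t,\dots,u_{t-j+1}),$$

*where each $f_j$ is $C^2$ with bounded first and second derivatives, and $\sum_j\left(|f_j(0)|+j^2\|\nabla f_j\|_\infty\right)<\infty$.*

White input corresponds to $h=0$. We define the *task Gramian* $\Gamma=\{\Gamma_{ij}\}_{i,j\ge0}$ by

$$\Gamma_{ij}\equiv\sum_{k\ge0}\mathbb E\left[\frac{\partial r_k}{\partial u_{-i}}\frac{\partial r_k}{\partial u_{-j}}\ \middle|\ u_s,\ s\le0\right].$$

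Given the history observed so far, it measures how much an error on the stored past will affect the present and future outputs. It is a stochastic relative of the differential observability Gramians used in model reduction (Kawano & Scherpen, 2017).

**Theorem 3 (Optimal MSE, non-linear tasks)** *Let Assumptions 1 and 2 hold. Then*

$$\nu\equiv\mathbb E\operatorname{tr}\Gamma^{1/2}\qquad\text{and}\qquad\nu_{\rm lin}\equiv\operatorname{tr}(\mathbb E\Gamma)^{1/2}$$

*are finite and, as $\eta^2/P\to0$,*

$$\frac P{\eta^2}E_\eta(P)\to\nu^2,\qquad \frac P{\eta^2}E^{\rm lin}_\eta(P)\to\nu_{\rm lin}^2 .$$

*If $r_t=f(w_t)$ for a window of length $L\ge d$, these limits are attained with $3L$ and $L$ nodes, respectively.*

The competing networks may depend on $\eta$ and $P$ in any way, and in particular their size may diverge. The regime includes large networks at a fixed noise level whose budget grows with the number of nodes.

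The proof also gives a design rule. The state should be sensitive to its past inputs according to a metric proportional to $\Gamma^{1/2}$, which changes with the history. A linear reservoir must use one metric for all histories, and its best choice is $(\mathbb E\Gamma)^{1/2}$.

The optimal readout is non-linear. If a linear readout is required and $r_t=f(w_t)$, one extra node achieves a constant at most $(\nu+\|\nabla f(w_0)\|_{L^2})^2$ (Appendix C.2).

### 3.2. Linear Tasks

We now replace Assumption 2 by

$$u_t=\sum_{j\ge0}a_j\xi_{t-j},\qquad r_t=\sum_{i\in\mathbb Z}\beta_i\xi_{t-i}, \tag{6}$$

with $a_0=1$, $a\in\ell^1(\mathbb N)$ and $\beta\in\ell^2(\mathbb Z)$. This covers recall, filtering and prediction for causal ARMA inputs.

Here we can also treat the normalization of (Couillet et al., 2016a), which bounds $\|W\|$ and $\|m\|$. For $\sigma>0$, possibly larger than one, let $E^{\rm gain}_\eta(\sigma)$ be the optimal error over all readouts and all networks with $\sigma(F)\le\sigma$ and $\mathbb E\|b_0\|^2\le1$.

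For $v\in\ell^2(\mathbb N)$, extended by zero to $\mathbb Z$, let $H_v=\{v_{i+j}\}_{i,j\ge0}$ and let $\|H_v\|_*$ be its nuclear norm. For $q\in\ell^2(\mathbb Z)$, set $p_k=\sum_{j\ge0}a_jq_{k+j}$ and define the lower triangular matrix

$$\mathcal T_\sigma(q)=\left\{\frac{\sigma^{j-i}p_{j-i}}{\sqrt{c_j}}\right\}_{j\ge i\ge0},\qquad c_j=\sum_{l=0}^j\sigma^{2l}.$$

**Theorem 4 (Optimal MSE, linear tasks)** *Let Assumption 1 and (6) hold with Gaussian innovations. For all $\eta,P,\sigma>0$,*

$$E_\eta(P)=\inf_{v}\left\{\|\beta-a*v\|^2+\frac{\eta^2}P\|H_v\|_*^2\right\}, \tag{7}$$

$$E^{\rm gain}_\eta(\sigma)=\sup_{q}\left\{2\langle q,\beta\rangle-\|q\|^2-\frac1{\eta^2}\|\mathcal T_\sigma(q)\|^2\right\}. \tag{8}$$

*Both values are approached by finite linear ESN's with linear readouts. For (8), one may take $W=\sigma\operatorname{diag}(K_{L_1},\dots,K_{L_\ell})$, a bank of delay lines.*

*For non-Gaussian innovations, each optimum lies between the stated value divided by $\mathcal I$ and the stated value.*

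Within linear systems, the role of $\|H_v\|_*$ is due to (Mullis & Roberts, 1976). Theorem 4 shows that it governs all non-linear systems as well.

## 4. Applications

### 4.1. Linear versus non-linear reservoirs

**Corollary 1 (Dichotomy)** *In the setting of Theorem 3, $\nu\le\nu_{\rm lin}$, with equality if and only if $\Gamma$ is deterministic. If $\pi>0$ everywhere, this holds if and only if the target is affine, that is, every $\partial r_0/\partial u_{-i}$ is constant.*

Under this positivity condition, every non-affine task is performed strictly better in weak noise by some non-linear reservoir than by any linear one, whatever readout the latter is given.

The gap can be as large as the memory time. Take white input and

$$r_t=\sum_{k\ge0}\lambda^k\chi(u_{t-k}),\qquad 0<\lambda<1,$$

where $\chi$ is $C^2$ with two bounded derivatives, $\mathbb E\chi'(u_0)=0$ and $\mu_2\equiv\mathbb E\chi'(u_0)^2>0$. Then $\Gamma=yy^{\mathsf T}/(1-\lambda^2)$ with $y_i=\lambda^i\chi'(u_{-i})$. It has rank one, whereas $\mathbb E\Gamma$ is diagonal. Therefore

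$$\nu^2\le\frac{\mu_2}{(1-\lambda^2)^2},\qquad\nu_{\rm lin}^2=\frac{\mu_2}{(1-\lambda^2)(1-\lambda)^2},\qquad\frac{\nu_{\rm lin}^2}{\nu^2}\ge\frac{1+\lambda}{1-\lambda}.$$

### 4.2. Mackey–Glass prediction

Consider a stochastic discrete-time version of the benchmark used in (Couillet et al., 2016a),

$$u_{t+1}=\lambda u_t+\chi(u_{t-\tau})+\xi_{t+1},\qquad\tau\ge1,$$

in a stationary regime, with $\chi$ of class $C^2$ and $\chi',\chi''$ bounded. Write $\chi'_i=\chi'(u_{-i})$, $\mu_1=\mathbb E\chi'_0$ and $\mu_2=\mathbb E(\chi'_0)^2$.

**Corollary 2 (One-step prediction)** *The optimal MSE for predicting $u_{t+1}$ is $1+(\nu^2+o(1))\eta^2/P$, where*

$$\nu=(\tau-1)\,\mathbb E|\chi'_0|+\mathbb E\sqrt{\lambda^2+(|\chi'_0|+|\chi'_\tau|)^2}.$$

*For linear reservoirs, $\nu$ is replaced by*

$$\nu_{\rm lin}=(\tau-1)\sqrt{\mu_2}+\left(\lambda^2+2\mu_2+2\sqrt{\mu_2^2+\lambda^2(\mu_2-\mu_1^2)}\right)^{1/2}.$$

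Each intermediate delay costs $\mathbb E|\chi'_0|$ in place of $\sqrt{\mu_2}$. The optimal network stores a sample accurately only when $\chi$ is sensitive to it.

### 4.3. Pure memory

**Corollary 3 (Delay task)** *For white Gaussian input and $r_t=u_{t-\tau}$, $\tau\ge0$,*

$$E_\eta(P)=\frac{\eta^2(\tau+1)^2}{P+\eta^2(\tau+1)^2},\qquad E^{\rm gain}_\eta(\sigma)=\frac{\eta^2\sum_{j=0}^\tau\sigma^{-2j}}{1+\eta^2\sum_{j=0}^\tau\sigma^{-2j}}.$$

The second formula extends the delay-line bound of (Ganguli et al., 2008) to non-linear dynamics and readouts. It also quantifies the loss of memory discussed in (Inubushi & Yoshimura, 2017). By (2), the network $W\tanh(x)+mu$ with $\|W\|,\|m\|\le1$ has gain bounded by a constant $\sigma_\eta<1$. The variance it explains therefore decays exponentially in $\tau$, uniformly in $n$. A linear network with the same norms explains $1/(1+\eta^2(\tau+1))$.

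The first formula gives a reference point for random reservoirs. The Haar reservoir of (Couillet et al., 2016a, Corollary 1), scaled to energy $P$, has memory curve $P(1-\sigma^2)^2\sigma^{2\tau}$. Its maximum over $\sigma$ is asymptotic to $4P/(e\tau)^2$, against the optimum $P/(\tau+1)^2$. For long delays and $n\ll T$, with $T$ the training length, a large Haar reservoir is thus within a factor $e^2/4$ in energy of the best possible network.

## 5. Concluding Remarks

Under a response-energy budget, non-linearity lets a reservoir choose what to remember according to what it has seen. The value of this choice is the gap between $\operatorname{tr}(\mathbb E\Gamma)^{1/2}$ and $\mathbb E\operatorname{tr}\Gamma^{1/2}$. For linear Gaussian tasks, non-linearity brings no benefit at any noise level.

These results have three limitations. For non-linear tasks, only the leading term in weak noise is determined. The lower bounds apply to every architecture of the form (1), but the matching non-linear networks are designed smooth maps, and we do not claim that one layer with a prescribed activation attains them. Finally, our budgets limit sensitivity. A constraint on amplitude alone would allow digital error correction and is a different problem.

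## Appendix: Proofs

Since $C_c^\infty$ is dense in $L^2$ of the law of $x_0$, lower bounds need only be proved for $g\in C_c^\infty$. For such $g$, write $\mathcal E=\mathbb E(g(x_0)-r_0)^2$. As $r_0$ is $\mathcal U$-measurable,

$$\mathcal E=\mathbb E\left(\mathbb E[g(x_0)\mid\mathcal U]-r_0\right)^2+\mathbb E\operatorname{Var}(g(x_0)\mid\mathcal U). \tag{9}$$

### A. Proof of Theorem 1

The variables $D_0$ and $b_0$ are bounded and $\mathcal G_0$-measurable, so $\mathcal W$ and $\mathsf m$ are well defined. By stationarity,

$$\|\mathcal Wz\|^2=\mathbb E\|D_1z\|^2=\mathbb E\left[z^{\mathsf T}\mathbb E[D_1^{\mathsf T}D_1\mid\mathcal G_0]z\right]\le\sigma(F)^2\|z\|^2 .$$

Iteration gives $\mathcal W^kz=D_0\cdots D_{-k+1}\Theta^{-k}z$, which identifies $\mathcal W^k\mathsf m$. Since $\mathcal W^kz$ is $\mathcal G_0$-measurable, $\langle\omega,\mathcal W^kz\rangle=\mathbb E[\nabla g(x_0)^{\mathsf T}\mathcal W^kz]$. Shifting time by $k$ gives (3).

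Set $y_k=\mathcal W^{*k}\omega$ and $\zeta_k=\varepsilon_{-k}^{\mathsf T}\Theta^{-k}y_k$. We have $\mathbb E[\zeta_k\mid\mathcal G_{-k}]=0$, and $\zeta_j$ is $\mathcal G_{-k}$-measurable for $j>k$. The $\zeta_k$ are thus orthogonal to one another and to $L^2(\mathcal U)$, with $\mathbb E\zeta_k^2=\|y_k\|^2$.

Given $\mathcal G_{-k}$ and $\varepsilon_{-k+1},\dots,\varepsilon_0$, the state $x_0$ is a Lipschitz function of the standard Gaussian vector $\varepsilon_{-k}$, with Jacobian $\eta D_0\cdots D_{-k+1}$. Gaussian integration by parts gives

$$\mathbb E[g(x_0)\zeta_k]=\eta\langle\omega,\mathcal W^ky_k\rangle=\eta\|y_k\|^2 .$$

Bessel's inequality for $g(x_0)-\mathbb E[g(x_0)\mid\mathcal U]$ now yields (4). ∎

### B. Proof of Theorem 2

**Encoder.** The vector $w_0$ has a density and $G_*$ is bounded and continuous. We can therefore choose finitely many disjoint open cubes, a matrix field $R$ constant on each cube, and $\alpha\in C_c^\infty(\mathbb R^L)$ supported in their union, such that

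$$\mathbb E\left\|(\alpha^2R^{\mathsf T}R-G_*)(w_0)\right\|\le\delta'/2 .$$

For $\varrho>0$, with $\cos$ and $\sin$ acting entrywise, put

$$\Psi(s)=\varrho\,\alpha(s)\left(\cos\frac{Rs}\varrho,\ \sin\frac{Rs}\varrho\right)\in\mathbb R^{2L},\qquad\Phi(s)=(\delta s,\Psi(s))\in\mathbb R^{3L}.$$

The map $\Psi$, taken to be zero outside the cubes, is smooth and compactly supported. The cross terms cancel in

$$G\equiv D\Phi^{\mathsf T}D\Phi=\delta^2I_L+\alpha^2R^{\mathsf T}R+L\varrho^2\,\nabla\alpha\nabla\alpha^{\mathsf T}.$$

We fix $\varrho$ so that the last term has norm at most $\delta'/2$.

**Decoder.** Let $\kappa\in C_c^\infty(\mathbb R^{2L};\mathbb R^{2L})$ equal the identity near $0$, and define

$$\Pi(\delta s,z)=s+G(s)^{-1}D\Psi(s)^{\mathsf T}\kappa(z-\Psi(s)).$$

Then $\Pi\circ\Phi$ is the identity. Differentiating at $z=\Psi(s)$ gives

$$B(s)\equiv D\Pi(\Phi(s))=G(s)^{-1}D\Phi(s)^{\mathsf T},$$

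so $BB^{\mathsf T}=G^{-1}$. If $G_*$ is constant, we take instead $G=\delta^2I_L+G_*$, $\Phi(s)=G^{1/2}s$ and $\Pi=\Phi^{-1}$.

In both cases, $\Phi$ and $\Pi$ are linear up to $C_c^\infty$ terms. Hence $\Delta(s,e)\equiv\Pi(\Phi(s)+e)-s$, which vanishes at $e=0$, satisfies

$$\|\Delta(s,e)\|+\|\partial_s\Delta(s,e)\|\le C\|e\|,\qquad\|\Delta(s,e)-B(s)e\|\le C\|e\|^2. \tag{10}$$

The constants $C$ in this section do not depend on $\eta$.

**Network.** Let $F(x,u)=\Phi(K\Pi(x)+ue_0)$. Then $x_t=\Phi(s_t)+\eta\varepsilon_t$ solves (1) whenever

$$s_{t+1}=K(s_t+\Delta_t)+u_{t+1}e_0,\qquad\Delta_t=\Delta(s_t,\eta\varepsilon_t). \tag{11}$$

In the norm $(\sum_i4^{-i}s_i^2)^{1/2}$, the matrix $K$ has norm at most $1/2$. By (10), the step $s_t\mapsto s_{t+1}$ has Lipschitz constant at most $\ell_t=\frac12+C\eta\|\varepsilon_t\|$. The $\ell_t$ are independent, and $\mathbb E\ell_t^2\le\frac12$ for small $\eta$.

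Consider the solutions started from $s_{-J}=w_{-J}$ and from $s_{-J-1}=w_{-J-1}$. At time $-J$ they differ by at most $C\eta\|\varepsilon_{-J-1}\|$. These solutions therefore converge geometrically in $L^2$ as $J\to\infty$. The limit is a stationary causal solution of (11), so Assumption 1 holds.

**Error.** Since $K^L=0$,

$$s_0-w_0=\sum_{k=1}^{L-1}K^k\Delta_{-k},\qquad\Pi(x_0)-w_0=\sum_{k=0}^{L-1}K^k\Delta_{-k}.$$

By (10), $s_t-w_t=O(\eta)$ in every $L^p$, $p<\infty$. As $B$ is Lipschitz, it follows that $\Delta_t=\eta B(w_t)\varepsilon_t+O(\eta^2)$ in $L^4$. This proves (5).

**Energy.** Differentiating (11),

$$\frac{\partial x_0}{\partial u_{-k}}=D\Phi(s_0)\,K(I+\partial_s\Delta_{-1})\cdots K(I+\partial_s\Delta_{-k})\,e_0 .$$

Its mean square is at most $C2^{-k}$, uniformly in small $\eta$. As $\eta\to0$, it converges in $L^2$ to $D\Phi(w_0)K^ke_0$. Summing over $k$ gives $\mathcal P(F)\to\mathbb E\operatorname{tr}G(w_0)$. ∎

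### C. Proof of Theorem 3

In C.1 and C.2 we assume $r_t=f(w_t)$ with $L\ge d$. Let

$$\gamma_k=(K^k)^{\mathsf T}\nabla f(w_k),\qquad0\le k<L,$$

be the gradient of $r_k$ with respect to $w_0$. Only the upper $L\times L$ block of $\Gamma$ is non-zero. By Assumption 1 and the Markov property of $w_t$, this block is

$$\Gamma=\sum_{k<L}\mathbb E[\gamma_k\gamma_k^{\mathsf T}\mid\mathcal F_0],\qquad\mathcal F_0\equiv\sigma\big((\xi_s,u_s,\varepsilon_s,x_s)_{s\le0}\big).$$

It is a bounded Lipschitz function of $w_0$, because $\nabla f$ is bounded and Lipschitz and $w_k$ is Lipschitz in $w_0$ for fixed $\xi_1,\dots,\xi_k$.

**C.1. Lower bound.** Fix $\delta>0$ and put

$$Y_k=(\Gamma+\delta I)^{-1/2}\gamma_k,\qquad\nu_\delta\equiv\sum_{k<L}\mathbb E[Y_k^{\mathsf T}\gamma_k]=\mathbb E\operatorname{tr}\left[\Gamma(\Gamma+\delta I)^{-1/2}\right].$$

Each $Y_k$ is a bounded Lipschitz function of $U=(u_t)_{|t|<L}$.

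Take any network with $\mathcal P(F)\le P$ and any $g\in C_c^\infty$. Let

$$M=[\mathsf m,\mathcal W\mathsf m,\dots,\mathcal W^{L-1}\mathsf m]$$

be the Jacobian of $x_0$ with respect to $w_0$. Since $Y_k$ is bounded and $\mathcal U$-measurable, $z_k\equiv MY_k$ belongs to $\mathcal H$. Since $M$ is $\mathcal F_0$-measurable,

$$\sum_{k<L}\|z_k\|^2=\mathbb E\operatorname{tr}\left[M^{\mathsf T}M\,\Gamma(\Gamma+\delta I)^{-1}\right]\le\mathbb E\operatorname{tr}M^{\mathsf T}M\le P. \tag{12}$$

Using (3), the Cauchy–Schwarz inequality, (4) and (9),

$$\sum_{k<L}\mathbb E\left[Y_k^{\mathsf T}\nabla_{w_0}g(x_k)\right]=\sum_{k<L}\langle\mathcal W^{*k}\omega,z_k\rangle\le\sqrt{N(\omega)P}\le\frac{\sqrt{\mathcal EP}}\eta. \tag{13}$$

We next compare the left side of (13) with $\nu_\delta$ by integrating by parts in the inputs, as in the inequality of (Van Trees, 1968). Condition on all variables up to time $-L$ and on the whole noise sequence. The states $x_0,\dots,x_{L-1}$ are then Lipschitz functions of $U$, and $U$ has density

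$$\prod_{|t|<L}\pi\big(u_t-h(u_{t-1},\dots,u_{t-d})\big).$$

This density belongs to the Sobolev space $W^{1,1}$, being a product density in $W^{1,1}$ composed with a bi-Lipschitz map of unit Jacobian. Let $-\Lambda_i$ be its logarithmic derivative in $u_{-i}$. Then $|\Lambda_i|\le C\sum_{|t|<L}|\psi(\xi_t)|$, so $\Lambda_i\in L^2$. Integration by parts gives

$$\mathbb E\left[Y_k^{\mathsf T}\nabla_{w_0}(g(x_k)-r_k)\right]=\mathbb E[(g(x_k)-r_k)A_k],\qquad A_k=\sum_{i<L}\left(Y_{k,i}\Lambda_i-\frac{\partial Y_{k,i}}{\partial u_{-i}}\right).$$

There is no boundary term, since each $Y_{k,i}(g(x_k)-r_k)$ is locally Lipschitz and is square integrable together with its gradient.

The constant $C_\delta=\sum_k\|A_k\|_{L^2}$ is finite and depends only on the task and on $\delta$. Combining with (13), we obtain, for every network and every $\eta$,

$$\nu_\delta\le\sqrt{\mathcal E}\left(\frac{\sqrt P}\eta+C_\delta\right).$$

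Take the infimum over networks and readouts, let $\eta^2/P\to0$, and then let $\delta\to0$. This gives $\liminf P\eta^{-2}E_\eta(P)\ge\nu^2$.

For a linear reservoir, $M$ is deterministic. We then take $Y_k=(\mathbb E\Gamma+\delta I)^{-1/2}\gamma_k$, for which (12) holds with $\mathbb E\Gamma$ in place of $\Gamma$. The same argument gives the lower bound $\nu_{\rm lin}^2$.

**C.2. Upper bound.** Apply Theorem 2 with $G_*=\Gamma^{1/2}$, and use the readout $g=f\circ\Pi$. By (5), Taylor's formula and stationarity, as $\eta\to0$,

$$\frac{\mathcal E}{\eta^2}\to\sum_{k<L}\mathbb E\left[\gamma_k^{\mathsf T}G(w_0)^{-1}\gamma_k\right]=\mathbb E\operatorname{tr}(G^{-1}\Gamma).$$

For any $P_0>\mathbb E\operatorname{tr}G$, this network has energy at most $P_0$ when $\eta$ is small. Since $E_\eta(P)$ depends only on $\eta^2/P$,

$$\limsup\frac P{\eta^2}E_\eta(P)\le\mathbb E\operatorname{tr}G\cdot\mathbb E\operatorname{tr}(G^{-1}\Gamma).$$

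Let $\delta'\to0$. As $G\succeq\delta^2I$ and $\Gamma$ is bounded, the right side tends to

$$(L\delta^2+\nu)\;\mathbb E\operatorname{tr}\left[(\delta^2I+\Gamma^{1/2})^{-1}\Gamma\right]\le(L\delta^2+\nu)\,\nu .$$

Letting $\delta\to0$ gives $\nu^2$. The constant choice $G_*=(\mathbb E\Gamma)^{1/2}$ gives $\nu_{\rm lin}^2$ with a linear reservoir.

For the remark on linear readouts, append a node with state $\theta f(s_t)+\eta\varepsilon'_t$ and read it with weight $1/\theta$. The limiting energy increases by $\theta^2\mathbb E\|\nabla f(w_0)\|^2$. The limit of $\mathcal E/\eta^2$ loses its $k=0$ term and gains $\theta^{-2}$. For non-constant $f(w_0)$, the choice $\theta^{-2}=\|\nabla f(w_0)\|_{L^2}$ gives the announced bound.

**C.3. Infinite memory.** Given the past inputs, consider the operator

$$y\mapsto\Big(\sum_iy_i\,\partial r_k/\partial u_{-i}\Big)_{k\ge0}$$

from $\ell^2(\mathbb N)$ to the direct sum over $k$ of the conditional $L^2$ spaces. It depends linearly on the target, and its nuclear norm is $\operatorname{tr}\Gamma^{1/2}$. With unconditional $L^2$ spaces, its nuclear norm is $\operatorname{tr}(\mathbb E\Gamma)^{1/2}$.

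For the single term $f_j$, this operator has rank at most $j$ and Hilbert–Schmidt norm at most $\sqrt j\|\nabla f_j\|_\infty$. Its nuclear norm is thus at most $j\|\nabla f_j\|_\infty$. Consequently $\operatorname{tr}\Gamma^{1/2}$ is bounded, and $\nu$, $\nu_{\rm lin}$ are the finite limits of their values for the truncated targets $r^{(L)}=\sum_{j\le L}f_j$.

It remains to compute the tail $r-r^{(L)}$ at small cost. Fix $\theta\in(0,1)$, let $\alpha_i=\sqrt{\theta P/2}/(i+1)$, and consider the linear chain

$$x_{t,0}=\alpha_0u_t+\eta\varepsilon_{t,0},\qquad x_{t,i}=\frac{\alpha_i}{\alpha_{i-1}}x_{t-1,i-1}+\eta\varepsilon_{t,i},\quad1\le i<L'.$$

Its energy is $\sum_i\alpha_i^2\le\theta P$. The variable $x_{t,i}/\alpha_i$ estimates $u_{t-i}$ with mean-square error $\eta^2\sum_{l\le i}\alpha_l^{-2}$. The first $j$ estimates thus have total mean-square error at most $2\eta^2j^4/(\theta P)$.

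Insert these estimates into $\sum_{L<j\le L'}f_j$. The result approximates $r-r^{(L)}$ in $L^2$ to within

$$\eta\,t_L\sqrt{\frac2{\theta P}}+o_{L'\to\infty}(1),\qquad t_L\equiv\sum_{j>L}j^2\|\nabla f_j\|_\infty .$$

Place this chain, with its own noise, beside any network of energy at most $(1-\theta)P$, and add the two readouts. Indicating the target in the notation, we get

$$\sqrt{E_\eta(P;r)}\le\sqrt{E_\eta((1-\theta)P;r^{(L)})}+\eta\,t_L\sqrt{\frac2{\theta P}}.$$

Subtracting the readouts gives the same inequality with $r$ and $r^{(L)}$ exchanged. Both inequalities also hold for $E^{\rm lin}_\eta$. Multiply by $\sqrt P/\eta$ and let, in this order, $\eta^2/P\to0$, $L\to\infty$ and $\theta\to0$. ∎

### D. Proof of Theorem 4

A stable linear ESN with readout $\omega$ and response $v_k=\omega^{\mathsf T}W^km$ has error

$$\|\beta-a*v\|^2+\eta^2\omega^{\mathsf T}S_0\omega, \tag{14}$$

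whatever the law of the innovations.

**D.1. A bound for all networks.** Take any network and $g\in C_c^\infty$, and let

$$v_k=\langle\omega,\mathcal W^k\mathsf m\rangle=\mathbb E\left[\frac{\partial g(x_0)}{\partial u_{-k}}\right].$$

For $i\ge0$, integrate by parts in $\xi_{-i}$, holding fixed the variables before time $-i$, the other innovations and the noise. This gives

$$\mathbb E[g(x_0)\psi(\xi_{-i})]=\sum_{k\le i}a_{i-k}v_k=(a*v)_i .$$

For $i<0$, both sides vanish by independence. Also $\mathbb E[r_0\psi(\xi_{-i})]=\beta_i$.

The $\psi(\xi_{-i})$ are $\mathcal U$-measurable and orthogonal, with squared norm $\mathcal I$. We apply Bessel's inequality to the first term of (9) and (4) to the second. Since $\mathcal I\ge1$,

$$\mathcal I\,\mathcal E\ge\|\beta-a*v\|^2+\eta^2N(\omega). \tag{15}$$

**D.2. Energy budget.** The matrix $H_v=\{\langle\mathcal W^{*i}\omega,\mathcal W^j\mathsf m\rangle\}$ is a product of two Hilbert–Schmidt operators, so $\|H_v\|_*^2\le N(\omega)\mathcal P(F)$. By (15), $\mathcal IE_\eta(P)$ is at least the right side of (7).

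Conversely, the infimum in (7) may be restricted to finitely supported $v\ne0$. Indeed, for $0<\rho<1$, replacing $v_k$ by $\rho^kv_k$ multiplies $H_v$ on both sides by the contraction $\operatorname{diag}(\rho^k)$, and changes $v$ arbitrarily little in $\ell^2$ as $\rho\to1$. Truncating at $L$ then changes the nuclear norm by at most $\sum_{k\ge L}(k+1)\rho^k|v_k|$, which tends to zero.

Such a $v$ has a balanced realization (Mullis & Roberts, 1976; Moore, 1981). This means that $v_k=\omega^{\mathsf T}W^km$ for a finite nilpotent $W$, with

$$\sum_k\|W^km\|^2=\sum_k\|(W^k)^{\mathsf T}\omega\|^2=\|H_v\|_* .$$

Rescale $m$ so that the energy is $P$, and rescale $\omega$ inversely. Then $\omega^{\mathsf T}S_0\omega=\|H_v\|_*^2/P$, and (14) gives the upper bound.

**D.3. Gain budget.** Let $E^{\rm bank}$ be the infimum of (14) over $W=\sigma\operatorname{diag}(K_{L_1},\dots,K_{L_\ell})$, $\|m\|\le1$ and $\omega$. Clearly $E^{\rm gain}_\eta(\sigma)\le E^{\rm bank}$.

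For the reverse bound, we use the shift model of a contraction (Sz.-Nagy & Foias, 1970). Take an admissible network, so that $\|\mathcal W\|\le\sigma$ and $\|\mathsf m\|\le1$. In particular $\|v\|^2\le N(\omega)<\infty$. For $0<\rho<1$, set $T=\rho\mathcal W^*/\sigma$ and

$$Vy=\left((I-T^*T)^{1/2}T^jy\right)_{j\ge0}\in\ell^2(\mathbb N;\mathcal H).$$

A telescoping sum shows that $V$ is an isometry. Moreover $VT=SV$, where $S$ is the backward shift. Hence

$$\langle(\sigma S)^kV\omega,V\mathsf m\rangle=\rho^kv_k,\qquad\sum_k\|(\sigma S)^kV\omega\|^2=\sum_jc_j\|(V\omega)_j\|^2\le N(\omega).$$

Let $Q$ be the orthogonal projection onto the sequences supported on $j<L$ with values in the span of $(V\omega)_0,\dots,(V\omega)_{L-1}$. Its range is finite-dimensional and invariant under $S$. On this range, $\sigma S$ is the transpose of a bank of delay lines.

Give this bank the input vector $QV\mathsf m$ and the readout $QV\omega$. Its output noise is at most $\eta^2N(\omega)$. Its response $v'_k=\langle(\sigma S)^kQV\omega,V\mathsf m\rangle$ satisfies

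$$\sum_k|v'_k-\rho^kv_k|^2\le\sum_{j\ge L}c_j\|(V\omega)_j\|^2 .$$

Let $L\to\infty$ and then $\rho\to1$. Convolution by $a$ is bounded on $\ell^2$, so (15) gives $E^{\rm bank}\le\mathcal IE_\eta^{\rm gain}(\sigma)$.

It remains to evaluate $E^{\rm bank}$. For a given bank, the minimum of (14) over $\omega$ is a ridge regression problem, whose value is

$$\max_{\|q\|\le\|\beta\|}\left\{2\langle q,\beta\rangle-\|q\|^2-\eta^{-2}J(q)\right\},\qquad J(q)=\Big\|S_0^{-1/2}\sum_{k\ge0}p_kW^km\Big\|^2 .$$

For one line of length $L$, we have $S_0=\operatorname{diag}(c_j)$, so $J(q)$ is the squared norm of the first $L$ entries of $\mathcal T_\sigma(q)m$. The contributions of different lines add. The supremum of $J(q)$ over all banks is therefore $\|\mathcal T_\sigma(q)\|^2$.

The quadratic forms $J$ make up a convex set, as is seen by juxtaposing two banks with inputs scaled by $\sqrt\theta$ and $\sqrt{1-\theta}$. The objective is affine and continuous in $J$. It is concave and weakly upper semicontinuous in $q$, which ranges over a weakly compact ball. Under these conditions, the minimax theorem of (Sion, 1958) exchanges the infimum and the maximum.

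The restriction $\|q\|\le\|\beta\|$ can then be dropped, since along each ray the maximum is attained in that ball. This identifies $E^{\rm bank}$ with the right side of (8). ∎

### E. Proofs of the corollaries

**Corollary 1.** Let $X=\Gamma^{1/2}$. Then

$$\mathbb E\Gamma-(\mathbb EX)^2=\mathbb E(X-\mathbb EX)^2\succeq0 .$$

The square root is operator monotone, so $\mathbb EX\preceq(\mathbb E\Gamma)^{1/2}$ and $\nu\le\nu_{\rm lin}$. Equality of the traces forces equality of these two operators, and hence $X=\mathbb EX$ almost surely. The converse is immediate.

An affine target has a deterministic $\Gamma$. In general,

$$\Gamma_{ii}=\left(\frac{\partial r_0}{\partial u_{-i}}\right)^2+\mathbb E[\Theta\Gamma_{i+1,i+1}\mid u_s,\ s\le0].$$

If $\Gamma$ is deterministic, $(\partial r_0/\partial u_{-i})^2$ is thus almost surely constant. By Assumption 2, this derivative is a uniform limit of continuous functions of finitely many inputs. It is therefore continuous on the connected product space $\mathbb R^{\mathbb N}$. When $\pi>0$, the input law has full support in that space, so the derivative is constant. ∎

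**Corollary 2.** Since $\xi_1$ is independent of the variables up to time $0$, the prediction error is one plus the error for the target $r_t=\lambda u_t+\chi(u_{t-\tau})$. For this target,

$$\gamma_0=\lambda e_0+\chi'_\tau e_\tau,\qquad\gamma_k=\chi'_{\tau-k}e_{\tau-k}\quad(1\le k\le\tau).$$

Thus $\Gamma$ is the direct sum of $\operatorname{diag}((\chi'_i)^2)_{0<i<\tau}$ and

$$\begin{pmatrix}\lambda^2+(\chi'_0)^2&\lambda\chi'_\tau\\ \lambda\chi'_\tau&(\chi'_\tau)^2\end{pmatrix}.$$

A positive semidefinite $2\times2$ matrix satisfies $\operatorname{tr}A^{1/2}=(\operatorname{tr}A+2\sqrt{\det A})^{1/2}$. Apply this to the block and to its expectation, and use Theorem 3. ∎

**Corollary 3.** Here $\beta=e_\tau$ and $a*v=v$. Pairing $H_v$ with the antidiagonal permutation of size $\tau+1$ gives $\|H_v\|_*\ge(\tau+1)|v_\tau|$, with equality for $v=v_\tau e_\tau$. Minimizing (7) over $v_\tau$ gives the first formula.

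For the second, $\|\mathcal T_\sigma(e_\tau)\|^2=\sigma^{2\tau}/c_\tau$. Restricting (8) to multiples of $e_\tau$ gives the lower bound. The network $W=\sigma K_{\tau+1}$, $m=e_0$, read at its last node, attains it. ∎
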